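# The best constant in the finite de Finetti theorem for large alphabets

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be exchangeable, with values in a set of $c$ points. For $k<n$, the law of $X_1,\dots,X_k$ is shown to lie within variation distance $\kappa\sqrt c\,k/(n-k)$ of a mixture of independent, identically distributed sequences, where $\kappa=0.9025\ldots$. No smaller constant works for all $c$. More generally, if $c\to\infty$, $n/c\to\infty$ and $ck^2/2n^2\to\tau\in(0,\infty)$, the worst-case distance to the nearest mixture tends to $2\Psi(\tau)$, where $\Psi$ solves an extremal problem for Poisson vectors. The function $\Psi$ is found in closed form for $\tau\ge\log2$ and for all sufficiently small $\tau$, and to within 8 percent in between.

One of the tools is a sharp moment inequality. For a linear combination of independent Poisson variables with positive coefficients, the mean absolute deviation is at most $\sqrt{2/e}$ times the standard deviation.

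## 1. Introduction

By de Finetti's theorem, an infinite exchangeable sequence on a finite set is a mixture of independent, identically distributed sequences. For finite sequences the representation is only approximate, and this paper concerns the size of the error.

Let $S$ have $c$ elements, let $P$ be an exchangeable probability on $S^n$, and let $P_k$ be the law of the first $k$ coordinates. If $\mu$ is a distribution on the probabilities $p$ on $S$, put $P_{\mu k}=\int p^k\,\mu(dp)$. The variation distance is $\|P-Q\|=2\sup_A|P(A)-Q(A)|$. Diaconis and Freedman (1980) took $\mu$ to be the law of the empirical distribution of all $n$ coordinates, and proved

$$\|P_k-P_{\mu k}\|\le\min\{2ck/n,\ k(k-1)/n\}.\tag{1}$$

A relative entropy bound of Stam (1978), combined with Pinsker's inequality, gives

$$\|P_k-P_{\mu k}\|\le\Big[\frac{(c-1)k(k-1)}{(n-1)(n-k+1)}\Big]^{1/2}.\tag{2}$$

For this deduction see Johnson, Gavalakis and Kontoyiannis (2024), who also give entropy bounds that depend on the empirical distribution. The uniform entropy bound of Harremoës and Matúš (2020) has the same leading term as Stam's. Bounds of order $k^2/n$ for general spaces are treated by Gavalakis, Johnson and Kontoyiannis (2024).

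Define the worst-case error, and the best constant that can replace $2c$ in (1), by

$$\Delta(c,n,k)=\sup_P\inf_\mu\|P_k-P_{\mu k}\|,\qquad C(c)=\sup_{1\le k\le n}\frac nk\,\Delta(c,n,k).$$

Inequality (2) gives $C(c)\le\sqrt c+1$. Our first result finds $C(c)$ asymptotically. Let

$$\kappa=\max_{\tau>0}\frac{2(1-e^{-\tau})}{\sqrt{2\tau}}=0.9025\ldots,$$

the maximum being at $\tau=1.2564\ldots$.

**(3) Theorem.** *Let $P$ be exchangeable on $S^n$, and let $\mu$ be the law of its empirical distribution. Then*

$$\|P_k-P_{\mu k}\|\le\kappa\sqrt c\,\frac{k}{n-k}\qquad\text{for all }k<n.$$

*In particular, $C(c)\le\kappa\sqrt c+2$. Moreover, $C(c)/\sqrt c\to\kappa$ as $c\to\infty$.*

A bound linear in $k/n$ cannot be sharp at every level of error, so we next identify the whole error curve. Let $w=(w_1,w_2,\dots)$ be nonnegative with finite support, and put $|w|=\sum w_j$. Under $R_w$, let $N_1,N_2,\dots$ be independent Poisson variables with means $j^2w_j$. Under $Q_w$, let the means be $j(j-1)w_j$. Define

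$$D(w)=\tfrac12\|Q_w-R_w\|,\qquad\Psi(\tau)=\sup_{|w|\le\tau}D(w).\tag{4}$$

To see where this comes from, think of an urn in which about $2w_jn^2/k^2$ colors have $j$ balls each. Then $N_j$ represents the number of repeats among these colors in $k$ draws. The law $R_w$ corresponds to drawing with replacement, and $Q_w$ to drawing without.

**(5) Theorem.** *There is an absolute constant $C_0$ such that, for $P$ and $\mu$ as in (3),*

$$\|P_k-P_{\mu k}\|\le2\,(1+C_0c^{-1/10})\,\Psi(ck^2/2n^2)\qquad\text{for all }k\le n.$$

*If $c\to\infty$, $n/c\to\infty$ and $ck^2/2n^2\to\tau\in(0,\infty)$, then $\Delta(c,n,k)\to2\Psi(\tau)$.*

So in this limit no choice of mixing measure improves the worst case. To evaluate $\Psi$, put $\ell_m=\log(1+1/(2m))$ and $\ell_0=\infty$. For $m=1,2,\dots$, let

$$\Psi_0(\tau)=\begin{cases}e^{-m(m-1)\tau}-e^{-m^2\tau},&\ell_m/m\le\tau\le\ell_{m-1}/m,\\[4pt]\dfrac{(2m)^{2m}}{(2m+1)^{2m+1}}\,e^{m(m+1)\tau},&\ell_m/(m+1)\le\tau\le\ell_m/m.\end{cases}\tag{6}$$

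These intervals cover $(0,\infty)$.

**(7) Theorem.** *For all $\tau>0$,*

$$\Psi_0(\tau)\le\Psi(\tau)\le1.08\,\Psi_0(\tau).$$

*If $\tau\ge\log2$, then $\Psi(\tau)=\Psi_0(\tau)=1-e^{-\tau}$. There is a $\tau_0>0$ such that $\Psi(\tau)=\Psi_0(\tau)$ for $\tau\le\tau_0$ as well.*

As $\tau\to0$, we have $\Psi_0(\tau)\sim(\tau/2e)^{1/2}$. This gives a second sharp constant, for the range where the error is small.

**(8) Corollary.** *If $c\to\infty$ and $\sqrt c\,k/n\to0$, then*

$$\Delta(c,n,k)\le(e^{-1/2}+o(1))\sqrt c\,k/n.$$

*The constant $e^{-1/2}=0.6065\ldots$ cannot be reduced.*

In (2), the corresponding constant is 1. The upper bounds in (3) and (5) come from the following result on urns.

**(9) Theorem.** *An urn holds $n$ balls of at most $c$ colors. Let $H_k$ and $M_k$ be the laws of the colors of $k$ draws without and with replacement. Then:*

(a) $\sum_sH_k(s)^2/M_k(s)\le\exp\{ck^2/2(n-k)^2\}$ *and* $\|H_k-M_k\|\le\kappa\sqrt c\,k/(n-k)$, *for $k<n$;*

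(b) $\|H_k-M_k\|\le2(1+C_0c^{-1/10})\Psi(ck^2/2n^2)$, *for $k\le n$.*

**Proof of the upper bounds in (3) and (5).** We use the reduction of Diaconis and Freedman. Given the empirical distribution, $P_k$ is $H_k$ for the corresponding urn, and $P_{\mu k}$ is the average of the associated $M_k$. Apply (9) and the triangle inequality.

If a distance $d\le2$ satisfies $d(1-k/n)\le\kappa\sqrt c\,k/n$, then $d\le(\kappa\sqrt c+2)k/n$. This bounds $C(c)$. ∎

For small $\tau$, Theorem (7) rests on an inequality that has nothing to do with urns.

**(10) Theorem.** *Let $N_1,\dots,N_d$ be independent Poisson variables with means $\lambda_i$, and let $x_i\ge0$. Then*

$$E\Big|\sum_ix_i(N_i-\lambda_i)\Big|\le\Big(\frac2e\sum_i\lambda_ix_i^2\Big)^{1/2}.$$

*Equality holds for $d=1$ and $\lambda_1=1/2$.*

Theorem (9) is proved in Sections 2 and 3, Theorem (10) in Section 4, and Theorem (7) in Section 5. The lower bounds are in Section 6.

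**Remark.** All the optimality statements concern large $c$. For small $c$ the older bounds can be better. For instance, Holmes (2004) has $2(k-1)/(n-1)$ when $c=2$; see also Ehm (1991). We expect that $\Psi=\Psi_0$ everywhere, but have not proved it for $\tau_0<\tau<\log2$. Our $\tau_0$ is not explicit.

## 2. A chi-square bound for sampling with and without replacement

This section proves (9a). The first lemma is a known relation between chi-square and variation distance.

**(11) Lemma.** *Let $Q$ have density $L$ relative to $R$, with $E_RL^2\le e^\sigma$, and put $d=\frac12\|Q-R\|$. Then $2d\le(e^\sigma-1)^{1/2}$. If $\sigma\ge\log2$, then $d\le1-e^{-\sigma}$. In all cases, $2d\le\kappa\sqrt{2\sigma}$.*

**Proof.** Let $u=R\{L>1\}$, so $u\le1-d$. Since $d$ is the covariance of $L$ and the indicator of $\{L>1\}$,

$$d^2\le(e^\sigma-1)u(1-u).$$

This gives the first claim. If $d\ge\frac12$, then $u(1-u)\le d(1-d)$, so $d\le1-e^{-\sigma}$. The second claim follows. The third follows from the second when $\sigma\ge\log2$. Otherwise, use $e^\sigma-1\le\sigma/\log2\le2\kappa^2\sigma$. ∎

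Let $b(t)$ be the binomial $(m,a)$ probabilities and $\pi(t)$ the Poisson $(ma)$ probabilities, with $0<a<1$. Put

$$f(t)=b(t)^2/\pi(t),\qquad F(m,a)=\sum_tf(t).$$

We use the bound $b(t)\le\pi(t)/(1-a)$, from Theorem 3 of Dümbgen, Samworth and Wellner (2021). Estimates for $F$ like the next one appear in Borisov and Vorozheikin (2008) and Zacharovas and Hwang (2010).

**(12) Lemma.** $1\le F(m,a)\le1+a^2/2(1-a)^2$, *and* $\sum_t(t-ma)f(t)\ge0$.

**Proof.** By Cauchy–Schwarz, $F\ge1$. Sum the relation

$$(t+1)f(t+1)=\frac{a(m-t)^2}{m(1-a)^2}f(t)$$

over $t$, and write $m-t=m(1-a)-(t-ma)$. The result is

$$\frac{1+a}{a(1-a)}\sum_t(t-ma)f(t)=\frac1{m(1-a)^2}\sum_t(t-ma)^2f(t).\tag{13}$$

This proves the last claim. By direct differentiation, the left side of (13) is $\partial F/\partial a$. Since $f\le b/(1-a)$, the right side is at most $a/(1-a)^2$. Integrate from $0$, where $F$ tends to 1. ∎

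**Proof of (9a).** Let the colors present have $n_1,n_2,\dots$ balls, and put $s_t=\sum H_t^2/M_t$ for $0\le t\le n$.

Under $M_n$, the ratio $H_n/M_n$ is a symmetric function of $n$ independent, identically distributed variables. Its conditional expectation given the first $t$ of them is $H_t/M_t$. The orthogonal decomposition of Hoeffding (1948) therefore gives

$$s_t=\sum_j\binom tjv_j,\qquad v_j\ge0.$$

So $s_t$ is nondecreasing and convex in $t$.

Take $a=k/n$. Independent binomial $(n_i,a)$ counts, conditioned to have sum $t$, are distributed as the color counts under $H_t$. Independent Poisson $(n_ia)$ counts, conditioned in the same way, are distributed as the color counts under $M_t$. The counts are sufficient for the pair $H_t,M_t$. Hence, with $m=n$ in the definition of $f$,

$$\prod_iF(n_i,a)=\sum_tf(t)s_t\ge F(n,a)\,s_k\ge s_k.$$

The first inequality is Jensen's: by (12), the weights $f(t)/F(n,a)$ have mean at least $k$. Bound the product by (12), and then apply (11). ∎

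## 3. Reduction to Poisson variables

We begin with some properties of $\Psi$. The density of $Q_w$ relative to $R_w$ is

$$L=\prod_je^{jw_j}(1-1/j)^{N_j},\tag{14}$$

where $0^0=1$. Under $R_w$, we have $EL^2=e^{|w|}$. The event that all $N_j$ vanish gives

$$D(w)\ge D_0(w):=e^{-\sum j(j-1)w_j}-e^{-\sum j^2w_j}.\tag{15}$$

**(16) Lemma.**

(a) $\Psi(\tau)=1-e^{-\tau}$ *for* $\tau\ge\log2$.

(b) $0\le\Psi(\tau+\sigma)-\Psi(\tau)\le\sqrt\sigma$ *for* $\tau,\sigma\ge0$.

(c) $\Psi(\tau)\ge\sqrt\tau/2e$ *for* $\tau\le1$.

**Proof.** For (a), use (11), and use (15) with $w_1=\tau$. For (b), convolution gives $D(w+w')\le D(w)+D(w')$, and $D(w')\le|w'|^{1/2}$ by (11). For (c), use (15) with $w_j=\tau$ at $j=\lfloor\tau^{-1/2}\rfloor$. ∎

**Proof of (9b).** Write $\alpha=k/n$ and $\tau=c\alpha^2/2$. All implied constants are absolute. By (9a) and (16), the ratio $\|H_k-M_k\|/\Psi(\tau)$ is bounded, so we may suppose that $c$ is large.

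Two ranges are easy. Suppose first that $\tau\ge1$. If $\alpha\le\frac12$, then (9a) and (11) give

$$\tfrac12\|H_k-M_k\|\le1-e^{-\tau/(1-\alpha)^2}\le\Psi(\tau)+6\alpha\tau e^{-\tau}=\Psi(\tau)+O(c^{-1/2}).$$

If $\alpha>\frac12$, then $\Psi(\tau)\ge1-e^{-c/8}$, and the trivial bound suffices.

Suppose next that $\tau<1$ and $k\le\sqrt c/4$. The birthday bound of Freedman (1977), which underlies (1), gives

$$\|H_k-M_k\|\le k^2/n\le\sqrt{2\tau}/4\le2\Psi(\tau).$$

So assume $\tau<1$ and $k>\sqrt c/4$. Put

$$\epsilon=c^{-1/10},\qquad a=(1+\epsilon^2)\alpha,\qquad\sigma=ca^2/2.$$

Thus $\sigma\le4$ and $a=\epsilon^5\sqrt{2\sigma}$.

*Step 1. Making the colors independent.* Let $\lambda_i=n_ia$. Let $Y_i$ be independent Poisson $(\lambda_i)$ variables, and let $L_i$ be the binomial $(n_i,a)$ density relative to this Poisson law, evaluated at $Y_i$. Let $b$ and $\pi$ be the binomial $(n,a)$ and Poisson $(na)$ laws. Conditioning on the total as in Section 2,

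$$E\Big|\prod L_i-1\Big|\ge\sum_tb(t)\|H_t-M_t\|-\|b-\pi\|.$$

The distance $\|H_t-M_t\|$ is nondecreasing in $t$. By Chebyshev's inequality, $b\{t<k\}\le2/(\epsilon^4k)\le8\epsilon$. By (11) and (12), $\|b-\pi\|=O(a)$. So

$$(1-8\epsilon)\|H_k-M_k\|\le E\Big|\prod L_i-1\Big|+O(\epsilon\sqrt\sigma).\tag{17}$$

Let $Y_i'$ be further independent Poisson variables, with means $\lambda_i^2/2$. Let $L_i'$ be the density of the Poisson law with mean $n_i(n_i-1)a^2/2$ relative to the law of $Y_i'$, evaluated at $Y_i'$. Pooling colors with equal $n_i$ shows that $E|\prod L_i'-1|=2D(w)$, where $w_j$ is $a^2/2$ times the number of colors with $j$ balls. Here $|w|\le\sigma$. We claim that

$$E\Big|\prod L_i-1\Big|=E\Big|\prod L_i'-1\Big|+O(\epsilon\sqrt\sigma).\tag{18}$$

This will finish the proof. Indeed, (16) gives $\Psi(\sigma)\le\Psi(\tau)+O(\epsilon\sqrt\tau)$ and $\sqrt\tau=O(\Psi(\tau))$.

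*Step 2. Linearization.* Put

$$\xi_i=\frac{(Y_i-\lambda_i)^2-Y_i}{2\lambda_i},\qquad\xi_i'=\frac{Y_i'-\lambda_i^2/2}{\lambda_i}.$$

Both have mean 0 and variance $\frac12$. Their fourth moments are $O(1+\lambda_i^{-2})$, so their third absolute moments are $O(1+\lambda_i^{-1})$. Let $U_i=1-a\xi_i$ and $U_i'=1-a\xi_i'$.

Since $EL_i\xi_i=-a/2$, we have $EL_iU_i=EU_i^2=1+a^2/2$. By (12),

$$E\Big(\prod L_i-\prod U_i\Big)^2=\prod EL_i^2-\prod(1+a^2/2)=O(ca^3)=O(\epsilon^2\sigma).$$

The same holds with primes, because $EL_i'\xi_i'=-a/2$ and $EL_i'^2=e^{a^2/2}$. So it is enough to prove (18) with $U$ in place of $L$.

*Step 3. Exchanging the factors.* We use Lindeberg's method. Let $\delta=\epsilon\sqrt\sigma$, and replace $|y-1|$ by

$$\psi(y)=((y-1)^2+\delta^2)^{1/2},$$

at a cost of at most $\delta$. Change the factors $U_i$ to $U_i'$ one at a time.

At step $i$, let $W$ be the product of the other factors, and put $g(x)=E\psi(W(1-ax))$. Each factor has fourth moment $1+O(a^2)$, because all the $\lambda$'s are at least $a$. So $EW^4=O(1)$, and

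$$g''=O(B),\qquad g'''=O(Ba/\delta)=O(B\epsilon^4),\qquad\text{where }B=a^2/\delta.$$

Dropping the subscript $i$, we show that

$$Eg(\xi)-Eg(\xi')=O(B\epsilon^2).\tag{19}$$

If $\lambda\ge\epsilon^2$, this follows from Taylor's formula, since the first two moments agree.

Suppose $\lambda<\epsilon^2$. Subtract a linear function from $g$, so that $g(0)=g'(0)=0$. There are three cases for $Y$.

- On $\{Y\le1\}$ and $\{Y\ge3\}$, the expectation of $\xi^2$ is $O(\lambda)$. These events contribute $O(B\lambda)$ to $Eg(\xi)$.
- On $\{Y=2\}$, we have $\xi=1/\lambda+O(1)$. This event has probability $\frac12\lambda^2(1+O(\lambda))$.

Hence $Eg(\xi)=\frac12\lambda^2g(1/\lambda)+O(B\lambda)$. The same formula holds for $\xi'$, with $\{Y'=1\}$ supplying the main term. This proves (19).

Summing (19) over at most $c$ colors gives $O(\sigma\epsilon^2/\delta)=O(\epsilon\sqrt\sigma)$, which proves (18). ∎

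## 4. The mean deviation of a Poisson sum

The proof of (10) starts by varying the jump sizes and intensities at a maximum. Variational arguments of this kind are used for higher moments by Pinelis (2015). We then integrate a derivative formula of Margulis–Russo type along an exponential family. The resulting integral is estimated by Gibbs' inequality: if $\Theta$ has a density with entropy $h$, then

$$\log\int e^{-u(\theta)}d\theta\ge h-Eu(\Theta).$$

Two choices of $\Theta$ are needed. Let $\Theta_0$ be normal with mean $m_0=0.28$ and variance $3/2$. Let $\Theta_1=-\log(2X)$, with $X$ standard exponential. Its mean is $m_1=-\eta$, where $\eta=\log2-\gamma=0.11593\ldots$ and $\gamma$ is Euler's constant. The entropies are $h_0=\frac12\log(3\pi e)$ and $h_1=1+\gamma$. For $s=0,1$, put

$$\phi_s(x)=x^{-2}E(e^{-x\Theta_s}-1+x\Theta_s),\qquad\delta_s=2h_s-1-2\log2.$$

Thus $\delta_0=\log(3\pi/4)$ and $\delta_1=1-2\eta$, and both are less than 1. Let $I_0=[0,\frac14]$ and $I_1=[\frac14,1]$.

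**(20) Lemma.** *For $s=0,1$ and $x\in I_s$, both $\phi_0(x)$ and $\phi_1(x)$ are at most $\delta_s-m_sx$.*

**Proof.** The functions

$$\phi_s(x)=E\Big[\Theta_s^2\int_0^1(1-u)e^{-ux\Theta_s}du\Big]$$

are convex, so only the endpoints need checking. Explicitly,

$$\phi_0(x)=\frac{e^{-0.28x+0.75x^2}-1+0.28x}{x^2},\qquad\phi_1(x)=\frac{2^x\Gamma(1+x)-1-\eta x}{x^2},$$

with $\phi_s(0)=\frac12E\Theta_s^2$ and $E\Theta_1^2=\pi^2/6+\eta^2$. Using $\Gamma(5/4)=0.9064025\ldots$, we get these values to four places.

| | $x=0$ | $x=1/4$ | $x=1$ |
|---|---|---|---|
| $\phi_0$ | 0.7892 | 0.7542 | 0.8800 |
| $\phi_1$ | 0.8292 | 0.7827 | $1-\eta=0.8841$ |
| $\delta_0-m_0x$ | 0.8570 | 0.7870 | |
| $\delta_1-m_1x$ | | 0.7971 | $1-\eta$ |

The one equality in the table is exact. ∎

**Proof of (10).** Put

$$Z=\sum x_i(\lambda_i-N_i),\qquad G=EZ_+=\tfrac12E|Z|,\qquad V=\sum\lambda_ix_i^2.$$

It is enough to prove $Ge^{-V}\le1/(2e)$ in all cases, for then we may rescale the $x_i$ to make $V=\frac12$.

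Fix $d$ and $0<\epsilon<1<B$. Maximize $Ge^{-V}$ over $x_i\in[\epsilon,B]$ and $\lambda_i\ge0$. Since $G\le\sqrt V$, the maximum is attained, and it is positive. Work at a maximum, and discard the indices with $\lambda_i=0$.

Let $A$ be the finite set of values of the vector $N$ for which $Z>0$. Put

$$A_i=\{0<Z\le x_i\},\qquad a_i=\Pr(A_i),\qquad g_i=E[x_i-Z;A_i].$$

Thus $A_i$ is the event that $N$ is in $A$, but leaves $A$ when $N_i$ is increased by 1.

Hold $A$ fixed and vary the parameters. The smooth function $E[Z;A]$ never exceeds $G$, and equals it at our point. So $E[Z;A]e^{-V}$ also has a maximum there. At that point, the usual Poisson identities give

$$G=\sum_i\lambda_ix_ia_i,\qquad\frac{\partial}{\partial x_i}E[Z;A]=\lambda_ia_i,\qquad\frac{\partial}{\partial\lambda_i}E[Z;A]=g_i.$$

Varying $\lambda_i$ shows that $g_i=Gx_i^2$. In particular, $a_i>0$.

If $x_i>\epsilon$, we may decrease $x_i$, so $a_i\ge2Gx_i$. Then

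$$G\ge E[Z;A_i]=x_ia_i-g_i\ge Gx_i^2.$$

Hence every $x_i$ is at most 1. So every $x_i$ may be increased, which gives $a_i\le2Gx_i$. Setting $t_i=Gx_i/a_i$ and $\omega_i=\lambda_ix_ia_i/G$, we have

$$x_i\le1,\qquad t_i\ge\tfrac12,\qquad\sum\omega_i=1,\qquad g_i/a_i=t_ix_i,\qquad\lambda_ix_i^2=\omega_it_i.\tag{21}$$

Let $q(\theta)$ be the chance of $A$ when the means are changed to $\lambda_ie^{-\theta x_i}$. The density of the new law is $e^{\theta Z-\Lambda(\theta)}$, where

$$\Lambda(\theta)=\sum_i\lambda_i(e^{-\theta x_i}-1+\theta x_i).$$

Differentiate, and apply Jensen's inequality conditionally on $A_i$:

$$q'(\theta)=e^{-\Lambda(\theta)}\sum_i\lambda_ix_iE[e^{-\theta(x_i-Z)};A_i]\ge G\sum_i\omega_ie^{-\Lambda(\theta)-t_ix_i\theta}.$$

Since $0\le q\le1$,

$$\frac1G\ge\sum_i\omega_i\int_{-\infty}^\infty e^{-\Lambda(\theta)-t_ix_i\theta}\,d\theta.\tag{22}$$

Choose $s(i)$ with $x_i\in I_{s(i)}$, and put $\bar\phi=\sum_i\omega_i\phi_{s(i)}$. By (21),

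$$V=\sum_i\omega_it_i,\qquad\sum_i\omega_iE\Lambda(\Theta_{s(i)})=\sum_j\omega_jt_j\bar\phi(x_j).$$

Take logarithms in (22) and use concavity. Then apply Gibbs' inequality to the $i$th integral, with $\Theta_{s(i)}$. This gives

$$V-\log G\ge\sum_i\omega_i\Big[h_{s(i)}+t_i\big(1-m_{s(i)}x_i-\bar\phi(x_i)\big)\Big].$$

By (20), the coefficient of $t_i$ is at least $1-\delta_{s(i)}>0$. Since $t_i\ge\frac12$, each square bracket is at least

$$h_{s(i)}+\tfrac12(1-\delta_{s(i)})=1+\log2.$$

So $Ge^{-V}\le1/(2e)$. Finally, if $N$ is Poisson with mean $\frac12$, then $E|N-\frac12|=e^{-1/2}$, which is the case of equality. ∎

**(23) Corollary.** *Let $R$ and $Q$ be laws of independent Poisson variables, with means $\lambda_j$ and $\lambda_j'$ for $1\le j\le d$. If $\lambda_j\ge\lambda_j'$ for all $j$, then*

$$\tfrac12\|R-Q\|\le\Big(\frac2e\sum_j\big(\sqrt{\lambda_j}-\sqrt{\lambda_j'}\big)^2\Big)^{1/2}.$$

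The case $d=1$ is known; see Adell and Jodrá (2006).

**Proof.** Move $\sqrt{\lambda_j(t)}$ linearly from $\sqrt{\lambda_j'}$ to $\sqrt{\lambda_j}$, for $0\le t\le1$. The score is $\sum x_j(N_j-\lambda_j(t))$, with $x_j=\frac d{dt}\log\lambda_j(t)\ge0$. Its variance is $4\sum(\sqrt{\lambda_j}-\sqrt{\lambda_j'})^2$. The probability of any event changes at a rate of at most half the mean absolute score. Apply (10) and integrate. ∎

## 5. The function Ψ

This section proves (7), using a Lagrange multiplier $\beta>0$. Define $m$, $r$ and $b_r$ by

$$m(m-1)<\beta\le m(m+1),\qquad r=\min_j\Big(j+\frac\beta j\Big)=m+\frac\beta m,\qquad b_r=\frac{(r-1)^{r-1}}{r^r}.$$

For $y\ge0$ we have $y-1\le b_ry^r$, with equality at $y=r/(r-1)$. Taking $y=e^{\sum jw_j}$ in (15),

$$D_0(w)\le b_r\,e^{\sum j(r-j)w_j}\le b_r\,e^{\beta|w|}.\tag{24}$$

Equality holds if $\sum jw_j=\log(r/(r-1))$ and $w$ is carried by the minimizers of $j+\beta/j$.

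When $\beta<m(m+1)$, the only minimizer is $m$, and we get the first line of (6). When $\beta=m(m+1)$, both $m$ and $m+1$ are minimizers, and we get the second line. So for each $\tau$ there are $\beta$ and $w$ with $|w|=\tau$ and

$$\Psi_0(\tau)=D_0(w)=b_re^{\beta\tau}.\tag{25}$$

In particular, $\Psi\ge\Psi_0$. In (25), $\beta\ge2$ if $\tau\le\log\frac32$, and $\beta\to\infty$ as $\tau\to0$.

Put $\rho_j=(1+\sqrt{1-1/j})^{-2}$. This decreases in $j$, and

$$4\rho_j=1+\frac1{2j}+O(j^{-2}).$$

**(26) Lemma.** *Let $J\ge m$, and let $w$ maximize $D(w)e^{-\beta|w|}$ among sequences carried by $\{1,\dots,J\}$. Then $w_j=0$ for $j<m$. With $\bar\rho=\sum w_j\rho_j/|w|\le\rho_m$,*

$$D(w)e^{-\beta|w|}\le(2\bar\rho|w|/e)^{1/2}e^{-\beta|w|}\le e^{-1}(\bar\rho/\beta)^{1/2}.\tag{27}$$

**Proof.** The maximum exists and is positive. Let $A$ be the finite set of vectors $(N_1,\dots,N_J)$ where the function $L$ of (14) exceeds 1. With $A$ held fixed, $w$ also maximizes $(Q_w(A)-R_w(A))e^{-\beta|w|}$.

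Taking expectations under $R_w$, put $T_j=E((1-1/j)L-1)_+$. Then

$$\begin{aligned}\frac{\partial}{\partial w_j}\big(Q_w(A)-R_w(A)\big)&=j^2E\big[(1-(1-1/j)L)_+;A\big]\\&=j^2\big(Q_w(A)/j-D(w)+T_j\big).\end{aligned}$$

This is at most $\beta D(w)$, with equality if $w_j>0$. That is,

$$Q_w(A)+jT_j\le(j+\beta/j)D(w),\qquad\text{with equality if }w_j>0.$$

The left side is nondecreasing in $j$, while the right side is strictly decreasing for $1\le j\le m$. So $w_j=0$ for $j<m$.

The first inequality in (27) is (23). The second follows by maximizing over $|w|$. ∎

**Proof of (7).** The range $\tau\ge\log2$ is covered by (16a). For $\log\frac32\le\tau\le\log2$, Lemma (11) gives

$$\frac{\Psi(\tau)}{\Psi_0(\tau)}\le\frac{e^\tau}{2\sqrt{e^\tau-1}}\le\frac3{2\sqrt2}<1.08.$$

Now let $\beta>2$, so $m\ge2$. Concavity of the logarithm gives

$$-\log(eb_r)=\int_{r-1}^r\log t\,dt\le\log(r-\tfrac12).\tag{28}$$

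By (27) and (28), for every $w$,

$$\frac{D(w)}{b_re^{\beta|w|}}\le(r-\tfrac12)\sqrt{\frac{\rho_m}\beta}=\frac{r-\frac12}{\sqrt{r-m}\,(\sqrt m+\sqrt{m-1})}.$$

The last expression is convex in $\sqrt{r-m}$, and $2m-1\le r\le2m+1$. At the two endpoints its values are

$$\frac{2m-\frac32}{\sqrt{m(m-1)}+m-1}\le\frac{2m-1.5}{2m-1.6},\qquad\frac{2m+\frac12}{\sqrt{m(m+1)}+\sqrt{m^2-1}}\le\frac{2m+0.5}{2m+0.17}.$$

Both are below 1.08. So $D(w)\le1.08\,b_re^{\beta|w|}$, and by continuity this holds at $\beta=2$ too. In view of (25), $\Psi\le1.08\Psi_0$.

It remains to show that, once $\beta$ is large enough, $D(w)\le b_re^{\beta|w|}$ for all $w$. Suppose not. Then along a sequence $\beta\to\infty$ there are maximizers $w$, as in (26), with

$$D(w)e^{-\beta|w|}>b_r.$$

We first locate these maximizers. Since $4\beta\ge r^2-1$, (27) and (28) give

$$4\bar\rho\ge\frac{r^2-1}{(r-\frac12)^2}=1+\frac1{2m}+O(m^{-2}).$$

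Comparing this with the expansion of $\rho_j$,

$$\sum_jw_j(1-m/j)=O(|w|/m).\tag{29}$$

All terms of this sum are nonnegative. Also, $eb_r(\beta/\rho_m)^{1/2}\to1$, so the middle member of (27) is asymptotic to its maximum over $|w|$. This forces $\beta|w|\to\frac12$.

Split $w=w'+w''$, where $w'$ is the part with $j\le3m/2$. By (29),

$$v:=m^2|w''|\to0,\qquad\sum j^2w_j'\to\tfrac12,\qquad m\sum jw_j'\to\tfrac12.$$

Correspondingly, $L=L'L''$ with independent factors of mean 1.

With probability $q=e^{-\sum j^2w_j'}\to e^{-1/2}$, all the counts belonging to $w'$ vanish. Then $L'$ equals

$$y=e^{\sum jw_j'}=1+\frac{1+o(1)}{2m}.$$

Otherwise $L'\le y(1-2/(3m))\le1-1/(7m)$, for large $m$. Thus $D(w')=D_0(w')=q(y-1)$. If $v=0$, this already contradicts (24), so suppose $v>0$. With $z=1-1/y\sim1/(2m)$,

$$D(w)\le q(y-1)+qy\,E(1-L''-z)_++E\Big(\big(1-\tfrac1{7m}\big)L''-1\Big)_+.\tag{30}$$

We estimate the two expectations from the formula

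$$EL''^{\,u}=\exp\sum_jw_j''\,j^2\big((1-1/j)^u-1+u/j\big).$$

Using $u=2,3,4$,

$$E(1-L'')^4=\sum_jw_j''j^{-2}+O(|w''|^2)\le(\tfrac49+o(1))\,v/m^4.$$

Since $(t-z)_+\le27t^4/(256z^3)$, the first expectation in (30) is at most $(\frac38+o(1))v/m$.

For $u\ge2$, we have $EL''^{\,u}\le e^{u^2|w''|/2}$, and $(t-1)_+\le t^u/u$ for $t\ge0$. Take $u=m/(7v)$. The second expectation in (30) is then at most

$$(7v/m)\,e^{-1/(98v)}=o(v/m).$$

Now $\beta|w''|\sim v$. So eventually, by (24),

$$D(w)\le D_0(w')\big(1+(\tfrac34+o(1))v\big)\le D_0(w')\,e^{\beta|w''|}\le b_re^{\beta|w|}.$$

This is a contradiction. By (25), $\Psi=\Psi_0$ for all sufficiently small $\tau$. ∎

As $\tau\to0$ in (25), we have $m^2\tau\to\frac12$ and $b_r\sim1/(2em)$. So $\Psi(\tau)\sim(\tau/2e)^{1/2}$. With the upper bound in (5), this proves the inequality in (8).

## 6. The bounds are sharp

The examples are urns, and they must be separated from every mixture. Diaconis and Freedman did this for (1) by using the fact that birthday coincidences are least likely under the uniform distribution. We need a stronger form of that fact, due to Wong and Yue (1973). Call a draw a *repeat* if its color has appeared before.

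**(31) Lemma.** *In a fixed number of independent draws from a distribution on a given finite set of colors, the number of repeats is stochastically smallest for the uniform distribution.*

**Proof.** Fix two colors. Condition on which draws have one of these two colors, and on the outcomes of all other draws. If there are $t\ge1$ such draws, the chance that both colors appear is $1-u^t-(1-u)^t$, where $u$ is the relative probability of the first. This is largest at $u=\frac12$. So averaging two probabilities makes the number of repeats stochastically smaller. Repeated averaging converges to the uniform distribution. ∎

**Proof of the limit in (5).** The upper limit is at most $2\Psi(\tau)$, by the first part of (5) and the continuity of $\Psi$.

For the lower limit, put $\alpha=k/n$. Fix $w\ne0$ with $|w|<\tau$, and fix $0<\epsilon<1$. For each $j$ with $w_j>0$, put into the urn a class of $c_j=\lfloor cw_j/\tau\rfloor$ colors, with $j$ balls of each. Give all remaining balls one further color. This is possible because $\sum c_j<c$ and $n/c\to\infty$. Note that $c_j\alpha^2/2\to w_j$.

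Let $K_j$ be the number of draws in class $j$, and $W_j$ the number of repeats among them. Put $k_j=\lfloor(1-\epsilon)jc_j\alpha\rfloor$. Let $A$ be the finite set where the function $L$ of (14) exceeds 1. It is closed under decreasing any coordinate. Consider the event

$$B=\{K_j\ge k_j\text{ for all classes }j,\text{ and }(W_j)\in A\}.$$

We use a standard Poisson limit theorem; see Freedman (1974). Suppose the conditional probabilities of a sequence of events, each given the past, are uniformly $o(1)$, and their sum tends in probability to a constant $\lambda$. Then the number of events that occur is asymptotically Poisson $(\lambda)$.

First draw without replacement. By Chebyshev's inequality, $K_j/(jc_j\alpha)\to1$ in probability. Given the $K_j$, the classes are independent. After $t$ draws in class $j$ with $u$ repeats, the chance that the next draw in the class is a repeat is

$$\frac{(j-1)t-ju}{jc_j-t}.$$

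Here $t=O(\sqrt c)$, and $u$ is bounded in probability. The sum of these chances tends to $j(j-1)w_j$. Hence $H_k(B)\to Q_w(A)$.

Next draw independently from an arbitrary $p$, and condition on the class of each draw. The classes are again independent. If $K_j\ge k_j$, then (31) shows that $W_j$ is stochastically at least the number $W_j^*$ of repeats in $k_j$ uniform draws from $c_j$ colors. Taking the $W_j^*$ independent,

$$p^k(B)\le\Pr\{(W_j^*)\in A\}\qquad\text{for every }p.$$

For uniform draws the conditional chance of a repeat is $(t-u)/c_j$. So $W_j^*$ is asymptotically Poisson, with mean $(1-\epsilon)^2j^2w_j$. The bound on $p^k(B)$ passes to mixtures, and therefore

$$\liminf\Delta(c,n,k)\ge2\big[Q_w(A)-R_{(1-\epsilon)^2w}(A)\big].$$

Let $\epsilon\to0$. The right side tends to $2D(w)$. Take the supremum over $w$, and use the continuity of $\Psi$. ∎

**Proof of the limit in (3).** Let $\tau=1.2564\ldots$ be the point where the maximum defining $\kappa$ is attained. Take $n=c^2$ and $k=\lfloor n\sqrt{2\tau/c}\rfloor$. Since $\tau>\log2$, (5) and (16a) give

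$$\frac{n}{k\sqrt c}\,\Delta(c,n,k)\to\frac{2(1-e^{-\tau})}{\sqrt{2\tau}}=\kappa.$$

Together with $C(c)\le\kappa\sqrt c+2$, this proves $C(c)/\sqrt c\to\kappa$. ∎

**Proof of sharpness in (8).** Let $c$ divide $n$, and give each color $n/c$ balls. Take $k=\lfloor\sqrt c\rfloor$, and let $c\to\infty$ and $n/c\to\infty$. Put

$$q=\prod_{t<k}(1-t/c),$$

so that $q\to e^{-1/2}$. By (31), the chance of no repeats is at most $q$ under any mixture. Without replacement, it is

$$q\prod_{t<k}(1-t/n)^{-1}\ge q\Big(1+\frac{k(k-1)}{2n}\Big).$$

Hence

$$\Delta(c,n,k)\ge q\,\frac{k(k-1)}n=(e^{-1/2}+o(1))\sqrt c\,\frac kn.\qquad∎$$

**Remark.** The two constants come from different urns. The constant $e^{-1/2}$ is approached by a balanced urn. The constant $\kappa$ is approached by an urn in which almost every color has a single ball and one color has nearly all the balls.
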